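# Every Large Model of Bounded Sensitivity Trains as a Function of Linear Assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide fully connected networks become linear in their parameters, while networks with bottlenecks or standard attention need not. What can a large model become? We classify the possible training limits without reference to an architecture. We assume only that the initialization is Gaussian, and that the outputs, the losses and their first three derivatives are bounded in mean square at initialization. Along a subsequence, every such model becomes a fixed function of countably many *channels*, each of which transitions to linearity. Any fixed number of gradient descent steps converges to gradient descent on this function, for all but countably many learning rates. Conversely, all of these limits are realized by assemblies of independent weak models. The limit is determined by forward passes of the untrained model at correlated initializations. In particular, the model itself transitions to linearity if and only if these forward passes are asymptotically Gaussian.

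## 1 Introduction

Much of the optimization theory of neural networks rests on one phenomenon. As the width grows, the neural tangent kernel (NTK) stops changing during training (Jacot et al., 2018), and the network follows its linearization (Lee et al., 2019). Liu, Zhu and Belkin (2020) traced this to the vanishing of the last term in

$$
f(\theta)=f(\theta_0)+\nabla f(\theta_0)^T(\theta-\theta_0)+\tfrac12(\theta-\theta_0)^T\nabla^2 f(\xi)(\theta-\theta_0), \tag{1}
$$

and called it *transition to linearity*. The same authors (2022) explained it for fully connected networks by viewing each neuron as an assembly of many weak sub-models. They also asked which structure is responsible for the phenomenon, and whether that structure is special to neural networks.

Linear limits are now known for large families of architectures (Yang and Littwin, 2021; Zhu, Liu and Belkin, 2022). They are not universal: a nonlinear output or a narrow layer is enough to destroy linearity (Liu, Zhu and Belkin, 2020). A general answer must therefore describe the nonlinear limits too.

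We give such a description. Under one moment condition at initialization, every sequence of models has a subsequence along which

$$
f(\theta)\approx\Phi\big(g_1(\theta),g_2(\theta),\dots\big). \tag{2}
$$

The *head* $\Phi$ does not depend on the size of the model. Each *channel* $g_j$ becomes linear on every $O(1)$-ball around the initialization, and has a positive integer degree $q_j$ (Section 2).

Our main result, Theorem 3, says that (2) survives training. Under gradient descent on a loss $\ell$, the channel values start as independent standard Gaussians and evolve in the limit by

$$
z_{t+1,j}=z_{t,j}-\eta\,q_j\,\partial_j(\ell\circ\Phi)(z_t). \tag{3}
$$

Every pair $(\Phi,q)$ is realized with channels that are sums of independent weak sub-models (Theorem 2). Assemblies under a common head thus account for all training limits in this class.

Section 4 shows that the limit can be identified without analyzing backpropagation. It is determined by the joint laws of the outputs at finitely many correlated initializations (Theorem 4). The head is affine exactly when these laws are Gaussian, and the NTK is then the derivative of their covariance with respect to the correlation (Theorem 5).

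The results are qualitative and concern a fixed number of steps. They exclude the mean-field scaling, for a reason given in Remark 3. We now relate them to earlier work.

**Limits of particular architectures.** Bottleneck networks have been analyzed at initialization (Agrawal et al., 2020) and beyond it (Littwin et al., 2021; Zhu, Pandit and Belkin, 2022). Attention with finitely many heads has non-Gaussian limits at initialization (Hron et al., 2020; Sakai et al., 2025; arXiv:2612.43392). These arguments use the specific form of the network.

**Criteria for linearity.** Chizat et al. (2019) give a sufficient condition based on output scaling, and Shem-Ur and Oz (2024) relate linearization to weak correlations between derivatives. For fully connected networks, Roberts et al. (2022) connect non-Gaussianity with kernel evolution, and Avidan et al. (2023) connect the NTK with time-dependent Gaussian process kernels. To our knowledge, no earlier result classifies the nonlinear training limits of general models.

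**Polynomials of Gaussian variables.** Theorem 1, the decomposition at initialization, is a qualitative form of the regularity lemma of De and Servedio (2014). See also Kane (2017) and Herry et al. (2024). We include a short proof but do not claim the idea. The link between small Hessians and Gaussian limits is due to Chatterjee (2009) and Nourdin et al. (2009). Our contribution is the passage to training. Its key step, Lemma 4, is a dimension-free, quantitative relative of absolute continuity theorems on Wiener space (Üstünel and Zakai, 2000). It combines Malliavin integration by parts with semigroup estimates of Ledoux (1994) and Wang (1997).

**Notation.** The vector $\theta$ is standard Gaussian. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $d(X,Y)=\mathbb E\min(|X-Y|,1)$.

Let $J_k$ be the projection onto the span of the Hermite polynomials of total degree $k$, called the $k$-th chaos. Its elements are $I_k(a)$, for symmetric $k$-tensors $a$. The map $I_k$ is linear, $I_k(u^{\otimes k})=\mathrm{He}_k(u\cdot\theta)$ for unit $u$, and $\mathbb E I_k(a)^2=k!\|a\|_F^2$. Put

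$$
N=\theta\cdot\nabla-\Delta=\sum_k kJ_k,\qquad |F|_s^2=\sum_k(1+k)^s\|J_kF\|_{L^2}^2 .
$$

The semigroup $P_s=e^{-sN}$ is given by $P_sF(\theta)=\mathbb E_\xi F(e^{-s}\theta+\sqrt{1-e^{-2s}}\,\xi)$, with $\xi$ standard Gaussian. By *hypercontractivity*, all $L^r$ norms with $1\le r<\infty$ are equivalent on polynomials of bounded degree, uniformly in the dimension. See Nourdin and Peccati (2012) for these facts.

## 2 Decomposing a Model into Linear Channels

**Ingredients: models and losses.** A model is a sequence of maps $f_m:\mathbb R^{p_m}\to\mathbb R^n$. Its coordinates are the predictions on training and test inputs, and any other quantities we wish to follow. We fix $C^3$ losses $\ell_0,\dots,\ell_{T-1}:\mathbb R^n\to\mathbb R$, one for each step, which allows mini-batches.

The *sensitivity* $S(F)$ of a scalar $C^3$ function is defined by

$$
S(F)^2=\sum_{r=0}^3\mathbb E\|\nabla^rF(\theta)\|_F^2 .
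$$

We have $\mathbb E\|\nabla^rF\|_F^2=\sum_k k(k-1)\cdots(k-r+1)\|J_kF\|_{L^2}^2$, so $S(F)$ and $|F|_3$ agree up to absolute constants. A sequence of $C^3$ functions $F_m$ is *tame* if $\sup_mS(F_m)<\infty$.

**Assumption 1 (Bounded sensitivity).** The coordinates of $f_m$ and the objectives $\ell_t\circ f_m$ are tame.

This assumption concerns the initialization only. It holds for smooth feedforward architectures of bounded depth in the NTK scaling, whatever their widths.

**Proposition 1.** *Start from uniformly bounded constants, and apply the following rules with bounded nesting depth and arbitrary values of $M$.*

1. *Assembling: $F=M^{-1/2}\sum_{i=1}^Mw_iF_i$, where the $w_i$ are distinct parameters on which none of $F_1,\dots,F_M$ depends.*
2. *Averaging: $F=\sum_{i=1}^M c_iF_i$, with constants satisfying $\sum_i|c_i|\le1$.*
3. *Activation: $F=\psi(F_1,\dots,F_k)$, where $\psi$ belongs to a fixed finite list of $C^3$ functions whose derivatives up to order three grow at most polynomially.*

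*Every sequence obtained in this way is tame.*

The proof is in Appendix A.

**Remark 1.** The rules cover fully connected, convolutional and residual networks, bottlenecks, layer normalization with a positive stabilizer, and the square and cross-entropy losses. They also cover transformers on a fixed number of tokens. An attention score $M^{-1/2}\sum_jQ_jK_j$, with $Q_j=M^{-1/2}\sum_iW_{ji}h_i$, is an assembly of the $M^2$ terms $h_iK_j$. The data set may grow with $m$, because the averaged loss can be taken as one coordinate of $f_m$.

**Remark 2.** If $F_m$ is merely bounded in $L^2$, then $P_sF_m$ is tame for every fixed $s>0$. Our results therefore apply to *any* model with bounded second moments, provided its outputs and objectives are averaged over weight noise of a fixed relative size. In that case neither smoothness nor bounded depth is needed.

**Channels.** A *channel family* is a countable family of sequences $g_{m,j}=I_{q_j}(a_{m,j})$, with integers $q_j\ge1$, such that as $m\to\infty$:

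- $\mathbb E\,g_{m,i}g_{m,j}\to\delta_{ij}$;
- for $1\le r<q_j$, the flattening of $a_{m,j}$ into a $p_m^{\,r}\times p_m^{\,q_j-r}$ matrix has spectral norm tending to zero.

The second condition expresses the absence of a dominating sub-model without reference to coordinates.

Let $z=(z_j)$ have independent standard Gaussian entries. Give the product $\prod_j\mathrm{He}_{\alpha_j}(z_j)$ the weighted degree $\sum_j\alpha_jq_j$, and use this degree to define $J_k$ and $|\cdot|_s$ for functions of $z$. A polynomial in $z$ always involves finitely many variables.

**Lemma 1 (Channels are linear and independent).** *For a channel family:*

(a) *finite subfamilies of $g_m$ converge in law, with all moments, to those of $z$;*

(b) *$\langle\nabla g_{m,i},\nabla g_{m,j}\rangle\to q_j\delta_{ij}$ in every $L^r$, $r<\infty$;*

(c) *$\sup_{\|v\|\le R}\|\nabla^2g_{m,j}(\theta+v)\|\to0$ in probability, for every $R$;*

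(d) *$J_k(\Pi(g_m))-(J_k\Pi)(g_m)\to0$ in $L^2$, for every polynomial $\Pi$ and every $k$.*

The proof is in Appendix B.

**Example: assemblies and bottlenecks.** Let a centered sub-model have the expansion $\phi(w;x)=\sum_\alpha c_\alpha(x)h_\alpha(w)$ in orthonormal Hermite polynomials of its weights. Then

$$
\frac1{\sqrt M}\sum_{i=1}^M\phi(w_i;x)=\sum_\alpha c_\alpha(x)g_\alpha,\qquad g_\alpha=\frac1{\sqrt M}\sum_{i=1}^Mh_\alpha(w_i).
$$

The flattenings of $g_\alpha$ are block diagonal with norm $O(M^{-1/2})$, so the $g_\alpha$ are channels. Here the head is linear. Feeding this output into a second assembly gives the bottleneck network $\sum_\beta c'_\beta\big(\sum_\alpha c_\alpha(x)g_\alpha\big)g'_\beta$, whose head is nonlinear.

**Limit models.** For measurable $F_m$ and $\Psi$, write $F_m\rightsquigarrow\Psi$ if for every $\varepsilon>0$ there is a continuous function $\varphi$ of finitely many variables with

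$$
d(\Psi(z),\varphi(z))\le\varepsilon,\qquad \limsup_m d\big(F_m(\theta),\varphi(g_m(\theta))\big)\le\varepsilon .
$$

Lemma 1(a), the triangle inequality and uniform continuity on compact sets give two rules.

- **(R1)** If $F^i_m\rightsquigarrow\Psi^i$ for $i\le k$, then $(F^i_m)_i$ converges in law to $(\Psi^i)_i$. Moreover, $h(F^1_m,\dots,F^k_m)\rightsquigarrow h(\Psi^1,\dots,\Psi^k)$ for continuous $h$. In particular, limits are almost surely unique.
- **(R2)** Suppose that for every $\varepsilon>0$ there is $F'_m\rightsquigarrow\Psi'$ with $\limsup_m d(F_m,F'_m)\le\varepsilon$ and $d(\Psi,\Psi')\le\varepsilon$. Then $F_m\rightsquigarrow\Psi$.

A *limit model* is a countable list $q$ of positive integers together with an $\mathbb R^n$-valued head $\Phi(z)$ satisfying $|\Phi_i|_3<\infty$ for all $i$.

**Theorem 1 (Decomposition).** *If the coordinates of $f_m$ are tame, then along a subsequence there are a channel family and a limit model $(\Phi,q)$ such that $f_m\rightsquigarrow\Phi$ coordinatewise.*

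*Proof.* Fix a free ultrafilter $\omega$. For $k\ge1$, let $\mathcal H_k$ consist of the $L^2$-bounded sequences in the $k$-th chaos, with inner product $\lim_\omega\mathbb EF_mF'_m$, modulo null sequences. This is an ultraproduct of Hilbert spaces, hence a Hilbert space. Let $\mathcal D_k\subset\mathcal H_k$ be the closed span of the sequences $J_k(A_mB_m)$, where $A$ and $B$ are bounded sequences in chaoses $r$ and $k-r$, with $1\le r<k$.

Suppose $I_k(a_m)$ is orthogonal to $\mathcal D_k$. Let $u_m,v_m$ be top singular vectors of the $r$-th flattening of $a_m$. They can be chosen symmetric. By the product formula (Appendix B),

$$
\mathbb E\big[I_k(a_m)\,I_r(u_m)I_{k-r}(v_m)\big]=k!\,\langle a_m,u_m\otimes v_m\rangle .
$$

The left side has $\omega$-limit zero, and so does the norm of the flattening.

Now build a countable set $\mathcal S$, starting from all $J_kf_{m,i}$ with $k\ge 1$. Split each member of degree $k$ into its components in $\mathcal D_k$ and $\mathcal D_k^\perp$. Write the first component as a limit of finite combinations of sequences $J_k(AB)$, add all these factors $A,B$ to $\mathcal S$, and repeat. In each degree, choose an orthonormal basis of the closed span of the components in $\mathcal D_k^\perp$. Representatives of these basis vectors will be the channels.

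The construction involves countably many $\omega$-limits of bounded real sequences: inner products, norms of flattenings, approximation errors, and the means $\mathbb Ef_{m,i}$. Pass to a subsequence along which all are ordinary limits. The chosen vectors then form a channel family.

We claim that every $F\in\mathcal S$ satisfies

$$
\inf_\Pi\ \limsup_m\|F_m-\Pi(g_m)\|_{L^2}=0, \tag{4}
$$

where $\Pi$ ranges over polynomials. Use induction on the degree $k$. By construction, it suffices to treat $J_k(AB)$, where $A$ and $B$ satisfy (4) and have degrees $r$ and $k-r$. By Lemma 1(d), their approximants $\Pi_A,\Pi_B$ can be taken of weighted degrees $r$ and $k-r$. The errors then have degree at most $k$ in $\theta$, so they are small in $L^4$ by hypercontractivity. Thus $A_mB_m$ is close to $(\Pi_A\Pi_B)(g_m)$ in $L^2$. Lemma 1(d) completes the induction.

The chaos expansion of a tame sequence converges in $L^2$ uniformly in $m$, so (4) holds for $f_{m,i}$. By Lemma 1(a), the approximating polynomials form a Cauchy sequence in $L^2$. Their limit $\Phi_i$ satisfies $f_{m,i}\rightsquigarrow\Phi_i$. The next lemma gives $|\Phi_i|_3<\infty$. ∎

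**Lemma 2.** *If $F_m$ is tame and $F_m\rightsquigarrow\Psi$, then $|\Psi|_3<\infty$, and $|F_m-\Pi(g_m)|_2\to|\Psi-\Pi|_2$ for every polynomial $\Pi$.*

*Proof.* Uniformly in $m$, the function $F_m$ is close in $L^2$ to a polynomial of bounded degree. Hypercontractivity therefore makes $F_m^2$ uniformly integrable. By (R1), $\|F_m-\Pi(g_m)\|_{L^2}\to\|\Psi-\Pi\|_{L^2}$ for every $\Pi$. Approximating $\Psi$ by polynomials and using Lemma 1(a,d), we obtain

$$
\|J_k(F_m-\Pi(g_m))\|_{L^2}\to\|J_k(\Psi-\Pi)\|_{L^2}\qquad\text{for every }k .
$$

Fatou's lemma gives the first claim. The second follows because the bound on $|\cdot|_3$ makes the tails of the series for $|\cdot|_2$ uniformly small. ∎

Theorem 1 has a converse that uses only the simplest assemblies.

**Theorem 2 (Assemblies realize every limit).** *For every limit model $(\Phi,q)$ there are polynomial maps $\Pi_m$ and integers $M_m$ such that*

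$$
f_m=\Pi_m(g_{m,1},\dots,g_{m,m}),\qquad g_{m,j}=\frac1{\sqrt{M_m\,q_j!}}\sum_{i=1}^{M_m}\mathrm{He}_{q_j}(w_{ji}),
$$

*has tame coordinates and satisfies $f_m\rightsquigarrow\Phi$.*

*Proof.* Choose $\Pi_m$, depending on at most the first $m$ variables, with $|\Pi_m-\Phi|_3\to0$. For fixed $m$, the displayed assemblies form a channel family as their number of terms grows. By Lemma 1(a,d), we can choose $M_m\ge m$ so that $|\Pi_m(g_m)|_3\le|\Pi_m|_3+1$ and

$$
\|(\Pi_m-\Pi_k)(g_m)\|_{L^2}\le\|\Pi_m-\Pi_k\|_{L^2}+1/m\qquad\text{for all }k\le m .
$$

Set $g_{m,j}=0$ for $j>m$, and apply (R2). ∎

## 3 Gradient Descent as a Dynamics of Channels

**Setup.** Fix a subsequence and a limit model as in Theorem 1. Let

$$
\theta_{t+1}=\theta_t-\eta\nabla(\ell_t\circ f_m)(\theta_t),\qquad\theta_0=\theta .
$$

By (R1), $\ell_t\circ f_m\rightsquigarrow\Psi_t:=\ell_t\circ\Phi$.

For a function $\Psi$ of $z$, put $\tilde\nabla\Psi=(\sqrt{q_j}\,\partial_j\Psi)_j$ and $\tilde\nabla^2\Psi=(\sqrt{q_iq_j}\,\partial_i\partial_j\Psi)_{i,j}$. The Hermite expansion gives

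$$
\mathbb E\|\tilde\nabla\Psi\|^2\le|\Psi|_2^2,\qquad\mathbb E\|\tilde\nabla^2\Psi\|_F^2\le|\Psi|_2^2 . \tag{5}
$$

When $|\Psi|_2<\infty$, these derivatives are thus defined almost surely, and $\tilde\nabla^2\Psi$ is a compact operator.

For a compact symmetric operator $H$, let $\operatorname{gap}(H)$ be the distance from $1$ to $\operatorname{spec}(H)\cup\{0\}$. This function is 1-Lipschitz in the spectral norm. Call $\eta>0$ *resonant* if, for some $t$, we have $\operatorname{gap}(\eta\tilde\nabla^2\Psi_t(z))=0$ with positive probability.

There are at most countably many resonant values. Indeed, by (5) the expected eigenvalue counting measure is finite away from zero, so it has at most countably many atoms.

**Overview of the methodology.** The decomposition (2) holds at most points, but gradient descent might move to the exceptional ones. We first compute the limits of the derivatives at initialization. We then show that a non-resonant step cannot turn a rare event into a likely one, and that it moves the channels according to (3). These two properties allow an induction over the steps.

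### 3.1 Base case: derivatives at initialization

**Lemma 3.** *If $F_m\rightsquigarrow\Psi$ and $F'_m\rightsquigarrow\Psi'$ are tame, then*

$$
\langle\nabla F_m,\nabla F'_m\rangle\rightsquigarrow\langle\tilde\nabla\Psi,\tilde\nabla\Psi'\rangle,\qquad
\|\nabla^2F_m\|\rightsquigarrow\|\tilde\nabla^2\Psi\|,\qquad
\operatorname{gap}(\eta\nabla^2F_m)\rightsquigarrow\operatorname{gap}(\eta\tilde\nabla^2\Psi).
$$

*Proof.* By Lemma 2, (5) and (R2), we may assume that $F_m=\Pi(g_m)$ and $F'_m=\Pi'(g_m)$ for polynomials in $k$ variables. The first claim then follows from the chain rule and Lemma 1(b).

Let $D$ be the $k\times p_m$ Jacobian of the channels. By Lemma 1(c), $\nabla^2F_m-D^T\nabla^2\Pi(g_m)D$ tends to zero in spectral norm, in probability. The matrix $D^T\nabla^2\Pi\,D$ has the same nonzero eigenvalues as $(DD^T)^{1/2}\nabla^2\Pi\,(DD^T)^{1/2}$, and $DD^T\to\operatorname{diag}(q_1,\dots,q_k)$. The norm and the gap depend only on the nonzero eigenvalues, so the other two claims follow. ∎

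Taking $F'_m=g_{m,j}$ and using uniqueness of limits gives the chain rule $\partial_j\Psi_t=\nabla\ell_t(\Phi)\cdot\partial_j\Phi$.

### 3.2 From step $t$ to step $t+1$

**Property 1: A step keeps rare events rare.** The following estimate does not involve the number of parameters.

**Lemma 4.** *Let $V\in C^3(\mathbb R^p)$ satisfy $S(V)\le B$. For all $0<\kappa<1/2$, $s>0$ and measurable $\varphi:\mathbb R^p\to[0,1]$,*

$$
\mathbb E\varphi(\theta-\nabla V(\theta))\le\mathbb P\big(\operatorname{gap}(\nabla^2V)<2\kappa\big)+2\kappa^2B^2+\frac{13B\sqrt s}{\kappa^3}+e^{1/(4\kappa^2s)}\big(\mathbb E\varphi(\theta)\big)^{1/2}.
$$

The proof is in Appendix C.

Let $U_m$ be tame, put $G_m(\theta)=\theta-\eta\nabla U_m(\theta)$, and suppose that

$$
\lim_{\kappa\to0}\limsup_m\mathbb P\big(\operatorname{gap}(\eta\nabla^2U_m)<\kappa\big)=0. \tag{6}
$$

Choose first $\kappa$ and then $s$ in Lemma 4. For every $\varepsilon>0$ we obtain $\delta>0$ such that, for all measurable $\varphi_m$ with values in $[0,1]$,

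$$
\limsup_m\mathbb E\varphi_m\le\delta\quad\Longrightarrow\quad\limsup_m\mathbb E\,\varphi_m\circ G_m\le\varepsilon . \tag{7}
$$

If $U_m\rightsquigarrow\Psi$ and $\operatorname{gap}(\eta\tilde\nabla^2\Psi)>0$ almost surely, then Lemma 3 gives (6), and hence (7).

**Property 2: A step commutes with the limit.** Define $G(z)_j=z_j-\eta q_j\partial_j\Psi(z)$.

**Lemma 5.** *Let $U_m\rightsquigarrow\Psi$ be tame, with $\operatorname{gap}(\eta\tilde\nabla^2\Psi)>0$ almost surely. Then the law of $G(z)$ is absolutely continuous with respect to that of $z$. Moreover, $F_m\rightsquigarrow\Xi$ implies $F_m\circ G_m\rightsquigarrow\Xi\circ G$, for any measurable $F_m$.*

*Proof.* The step length $\eta\|\nabla U_m\|$ is bounded in probability. Lemmas 1(c) and 3 therefore give

$$
g_{m,j}\circ G_m=g_{m,j}-\eta\langle\nabla g_{m,j},\nabla U_m\rangle+o_{\mathbb P}(1)\ \rightsquigarrow\ G(z)_j . \tag{8}
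$$

Fix $\varepsilon$, and take $\delta$ from (7). Let $\varphi$ be a continuous function of finitely many variables, with values in $[0,1]$ and $\mathbb E\varphi(z)\le\delta$. Then (7) and (8) give $\mathbb E\varphi(G(z))\le\varepsilon$.

Continuous $[0,1]$-valued functions of finitely many variables approximate any indicator in $L^1$ of the sum of the laws of $z$ and $G(z)$. Hence a null set for $z$ has probability at most $\varepsilon$ for $G(z)$. Since $\varepsilon$ is arbitrary, this proves absolute continuity.

Next choose a continuous $\varphi$ of finitely many variables with $d(\Xi,\varphi)\le\delta$ and $d(\Xi\circ G,\varphi\circ G)\le\varepsilon$. By (R1), $\lim_md(F_m,\varphi(g_m))\le\delta$. Apply (7) to $\min(|F_m-\varphi(g_m)|,1)$. This gives

$$
\limsup_md\big(F_m\circ G_m,\ \varphi(g_m\circ G_m)\big)\le\varepsilon .
$$

By (8) and (R1), $\varphi(g_m\circ G_m)\rightsquigarrow\varphi\circ G$. Now use (R2). ∎

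**Concluding the induction.** We can now state the main result.

**Theorem 3 (Structure of training limits).** *Under Assumption 1, take a subsequence and a limit model $(\Phi,q)$ from Theorem 1. Let $\eta$ lie outside the countable set of resonant values. Then the recursion*

$$
z_0=z,\qquad z_{t+1,j}=z_{t,j}-\eta\,q_j\,\partial_j(\ell_t\circ\Phi)(z_t)
$$

*is almost surely well defined. The following limits hold in law, jointly over $t\le T$ and any finite set of indices:*

$$
g_{m,j}(\theta_t)\to z_{t,j},\qquad f_m(\theta_t)\to\Phi(z_t),
$$

$$
\langle\nabla f_{m,i},\nabla f_{m,i'}\rangle(\theta_t)\to\sum_jq_j\,\partial_j\Phi_i(z_t)\,\partial_j\Phi_{i'}(z_t),\qquad\|\nabla^2f_{m,i}(\theta_t)\|\to\|\tilde\nabla^2\Phi_i(z_t)\| .
$$

*The subsequence, the channels and the head do not depend on the losses or on $\eta$.*

*Proof.* Let $G_{m,t}$ and $G_t$ be the steps for $\ell_t\circ f_m$ and $\Psi_t$. By Lemma 5, preimages of null sets under $G_t$ are null, so the compositions of the $G_t$ are defined almost surely. If $F_m\rightsquigarrow\Xi$, then $t$ applications of Lemma 5 give

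$$
F_m\circ G_{m,t-1}\circ\dots\circ G_{m,0}\ \rightsquigarrow\ \Xi\circ G_{t-1}\circ\dots\circ G_0 .
$$

Apply this to the channels, the outputs and the quantities in Lemma 3, and use (R1). ∎

Applying Theorem 2 to $(\Phi,\Psi_0,\dots,\Psi_{T-1})$ gives a model whose outputs and objectives are polynomials in independent assemblies, and which has the same training limit. A second consequence holds at finite size.

**Corollary 1 (A bounded number of parameters suffices).** *Fix $n$, $T$, the losses, $B$ and $\varepsilon>0$. Draw $\eta$ independently of the initialization from a fixed atomless law. There is an integer $k$ with the following property. For every map $f$, with any number of parameters, whose coordinates and objectives have sensitivity at most $B$, there is another such map with at most $k$ parameters for which the two laws of $(\eta,f(\theta_0),\dots,f(\theta_T))$ are within Prokhorov distance $\varepsilon$.*

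*Proof.* By Theorem 3 and dominated convergence in $\eta$, every sequence of such laws has a convergent subsequence. The set of these laws thus has a finite $\varepsilon$-net. Choose one map for each member of the net, and let $k$ be their largest number of parameters. ∎

**Remark 3 (The two restrictions are needed).** Let $\theta\in\mathbb R^7$ and $f_m=(\theta,b(m\theta))$, where $b$ is smooth and compactly supported with $b(0)=1$. Take the objective $\|\theta\|^2/2$. The last output has squared sensitivity $O(1/m)$, so its limit is zero. Yet it equals one after a step with the resonant value $\eta=1$.

Next let $f_m=u+m^{-1}\sum_{i\le m}\cos(\sqrt m\,w_i)$, with parameters $u$ and $w_i$. This sum is in the mean-field scaling and is not tame. The output converges to that of the model $u$, but the tangent kernel tends to $3/2$ and the Hessian norm tends to $1$.

## 4 Training from the Forward Pass

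**Setup.** Let $\rho$ be a $K\times K$ correlation matrix. *Replicas* are jointly Gaussian initializations $\theta^1,\dots,\theta^K$ with $\mathbb E\,\theta^a(\theta^b)^T=\rho_{ab}I$. The *replica laws* of $f_m$ are the laws of $(f_m(\theta^a))_{a\le K}$, for all $K$ and $\rho$. They involve neither derivatives nor training.

The replica laws of a limit model are those of $(\Phi(z^a))_{a\le K}$, where the $z^a$ are centered and jointly Gaussian with $\mathbb E\,z^a_iz^b_j=\delta_{ij}\rho_{ab}^{\,q_j}$.

If $f_m\rightsquigarrow\Phi$, the replica laws of $f_m$ converge to those of $(\Phi,q)$. Indeed, each $g_{m,j}(\theta^a)$ lies in a fixed chaos and is asymptotically Gaussian, and the covariances tend to $\delta_{ij}\rho_{ab}^{\,q_j}$. The Peccati–Tudor theorem (Appendix B) gives joint convergence of the channels. We then approximate $f_m$ at each replica separately.

**Theorem 4 (The forward pass determines training).** *Suppose Assumption 1 holds and the replica laws of $f_m$ converge. Their limits are the replica laws of some limit model. Let $(\Phi,q)$ be any limit model with these laws. Then $|\ell_t\circ\Phi|_3<\infty$ for all $t$, and for every $\eta$ that is not resonant for $(\Phi,q)$,*

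$$
(f_m(\theta_t))_{t\le T}\to(\Phi(z_t))_{t\le T}
$$

*in law, along the whole sequence.*

The proof, in Appendix D, approximates the trained outputs by functions of finitely many untrained forward passes. In particular, two architectures with the same limiting replica laws have the same training limit, for all but countably many learning rates.

We can now characterize transition to linearity.

**Theorem 5 (Linear if and only if Gaussian).** *Under the hypotheses of Theorem 4, the following are equivalent:*

(a) *the limiting replica laws are Gaussian;*

(b) *$\|\nabla^2f_{m,i}(\theta_0)\|\to0$ in probability, for every $i$;*

(c) *every subsequential limit $f_m\rightsquigarrow\Phi$ has an affine head.*

*Suppose they hold. Let $\Sigma(\rho)$ be the limiting cross-covariance of the outputs at two replicas with correlation $\rho$, and let $\Theta=\Sigma'(1)$ be its left derivative. Then, for all but countably many $\eta$ and at every step, the following limits hold in probability:*

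$$
\|\nabla^2f_{m,i}(\theta_t)\|\to0,\qquad\|\nabla f_{m,i}(\theta_t)-\nabla f_{m,i}(\theta_0)\|\to0,\qquad\langle\nabla f_{m,i},\nabla f_{m,i'}\rangle(\theta_t)\to\Theta_{ii'},
$$

$$
f_m(\theta_{t+1})-f_m(\theta_t)+\eta\,\Theta\,\nabla\ell_t(f_m(\theta_t))\to0 .
$$

*Consequently, the remainder in (1) vanishes at every iterate.*

*Proof.* A head is affine exactly when $\tilde\nabla^2\Phi_i=0$ for all $i$. Theorem 1 and Lemma 3 therefore give (b) ⇔ (c). An affine head has Gaussian replica laws, so (c) ⇒ (a).

Assume (a). By Step 1 of Appendix D, $J_kf_{m,i}$ is approximated in $L^2$, uniformly in $m$, by fixed linear combinations of outputs at replicas. It therefore has a Gaussian limit. By the fourth moment theorem (Appendix B), the flattenings of its tensor tend to zero. The proof of Lemma 1(c) then gives $\|\nabla^2J_kf_{m,i}\|\to0$ in probability. Tameness makes $\mathbb E\|\nabla^2\sum_{k>D}J_kf_{m,i}\|_F^2$ uniformly small for large $D$. This proves (b).

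Now fix one subsequential limit model and a non-resonant $\eta$. By Step 3 of Appendix D, $\eta$ is non-resonant for every subsequential limit. It suffices to prove the remaining claims along any subsequence given by Theorem 1.

Write $\Phi=\mu+\sum_jv_jz_j$. Then $\Sigma(\rho)=\sum_j\rho^{q_j}v_jv_j^T$, so $\Theta=\sum_jq_jv_jv_j^T$. By absolute continuity, the series for $\Phi$ also converges at each $z_t$. The chain rule gives

$$
\Phi(z_{t+1})=\Phi(z_t)-\eta\,\Theta\,\nabla\ell_t(\Phi(z_t)).
$$

Theorem 3 now yields all the limits except constancy of the gradient.

For that limit, let $\Pi$ be a long partial sum of the series for $\Phi_i$. By Lemma 2, $\|\nabla f_{m,i}-\nabla(\Pi(g_m))\|$ is small in probability at $\theta_0$. Applying (7) $t$ times shows the same at $\theta_t$. By Lemma 1(c), $\nabla(\Pi(g_m))$ is asymptotically constant on bounded balls, and $\|\theta_t-\theta_0\|$ is bounded in probability. This proves constancy.

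Finally, the linear term in (1) and the difference $f_m(\theta_t)-f_m(\theta_0)$ both equal $-\eta\Theta\sum_{s<t}\nabla\ell_s(f_m(\theta_s))+o_{\mathbb P}(1)$. ∎

**Remark 4.** One replica is not enough. The model $w_1\cos w_3+w_2\sin w_3$ has an exactly Gaussian output and is not linear.

**Example: fully connected networks.** Given the lower layers, the pre-activations of all replicas are jointly Gaussian. The law of large numbers gives condition (a), with

$$
\Sigma^{(l+1)}_{xx'}(\rho)=\rho\,\mathbb E\,\sigma(u)\sigma(u').
$$

Here $(u,u')$ is centered Gaussian with variances $\Sigma^{(l)}_{xx}(1)$ and $\Sigma^{(l)}_{x'x'}(1)$, and covariance $\Sigma^{(l)}_{xx'}(\rho)$. Differentiating at $\rho=1$ gives

$$
\Theta^{(l+1)}_{xx'}=\Sigma^{(l+1)}_{xx'}(1)+\mathbb E[\sigma'(u)\sigma'(u')]\,\Theta^{(l)}_{xx'} .
$$

This is the recursion of Jacot et al. (2018). Both the kernel and its constancy during training follow from the forward calculation.

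## 5 Conclusion and Future Directions

For models of bounded sensitivity, transition to linearity always takes place at the level of channels, and all remaining nonlinearity lies in one fixed head. Assemblies of independent weak models realize every such limit. The untrained forward pass determines which training limit occurs, and Gaussian forward passes correspond exactly to the linear case.

Several questions remain open. Our compactness argument gives no rates, and so does not reach training times that grow with the model. Exact ReLU gradients without weight noise are not covered, nor are non-Gaussian initializations. Mean-field models have parts that affect training but are invisible in the forward pass (Remark 3), so their classification needs additional invariants.

## A Proof of Proposition 1

We prove by induction on the nesting depth that $\mathbb E\|\nabla^kF\|_F^r$ is uniformly bounded, for each $k\le3$ and each finite $r\ge2$.

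For averaging, this is Minkowski's inequality. For activations, it follows from the chain rule and Hölder's inequality, because the Frobenius norm is multiplicative on tensor products.

For assembling, $\nabla^kF$ consists of the block $M^{-1/2}\sum_iw_i\nabla^kF_i$ and of $k$ blocks with exactly one derivative in $w$. Each of the latter has squared norm $M^{-1}\sum_i\|\nabla^{k-1}F_i\|_F^2$. Given the other parameters, the first block is a centered Gaussian vector. Its $r$-th conditional moment is at most

$$
C_r\Big(M^{-1}\sum_i\|\nabla^kF_i\|_F^2\Big)^{r/2}.
$$

Jensen's inequality and the induction hypothesis bound all these moments independently of $M$. ∎

## B Proof of Lemma 1

Let $a\otimes_rb$ denote contraction over $r$ indices, and extend $I_k$ to nonsymmetric tensors by symmetrization. We use three results from Nourdin and Peccati (2012).

- **Product formula** (Theorem 2.7.10). $I_k(a)I_l(b)=\sum_{r=0}^{\min(k,l)}r!\binom kr\binom lrI_{k+l-2r}(a\otimes_rb)$.
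- **Fourth moment theorem** of Nualart and Peccati (Theorem 5.2.7). A sequence $I_k(a_m)$ with convergent variance has a Gaussian limit if and only if $\|a_m\otimes_ra_m\|_F\to0$ for all $1\le r<k$.
- **Peccati–Tudor theorem** (Theorem 6.2.3). Suppose each coordinate of a sequence of random vectors lies in a fixed chaos and has a Gaussian limit. If the covariance matrices converge, then the vectors have a Gaussian limit.

If $A$ is the $r$-th flattening of $a$, then $\|a\otimes_ra\|_F=\|A^TA\|_F$ lies between $\|A\|^2$ and $\|A\|\,\|a\|_F$. For bounded tensors, these contractions therefore vanish exactly when the flattenings do.

**(a)** This follows from the two theorems and hypercontractivity.

**(b)** We have $\partial_iI_k(a)=kI_{k-1}(a(i,\cdot))$. By the product formula, $\langle\nabla I_k(a),\nabla I_l(b)\rangle$ is a fixed linear combination of the terms $I_{k+l-2r}(a\otimes_rb)$ with $r\ge1$.

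If $r<k$, then $\|a\otimes_rb\|_F\le\|A\|\,\|b\|_F\to0$. The case $r<l$ is symmetric. The only remaining term has $r=k=l$, and equals $k\,\mathbb E[I_k(a)I_k(b)]$. Hypercontractivity upgrades convergence in $L^2$ to convergence in every $L^r$.

**(c)** Let $g=I_q(a)$ and $2\le k\le q$. View $\nabla^kg(\theta)$ as a $p\times p^{k-1}$ matrix $D_k$. By the product formula, $(D_kD_k^T)_{ii'}$ is a fixed linear combination of the terms

$$
I_{2(q-1-r)}\big(a(i,\cdot)\otimes_ra(i',\cdot)\big),\qquad k-1\le r\le q-1 .
$$

Summing second moments over $i,i'$ gives

$$
\mathbb E\|D_k\|^4\le\mathbb E\|D_kD_k^T\|_F^2\le C_q\sum_{r=1}^{q-1}\|a\otimes_ra\|_F^2\to0 .
$$

Taylor's formula bounds $\sup_{\|v\|\le R}\|\nabla^2g(\theta+v)\|$ by $\sum_{k=2}^qR^{k-2}\|D_k\|$.

**(d)** By linearity, take $\Pi=\prod_j\mathrm{He}_{\alpha_j}(z_j)$, of weighted degree $k$. The chain rule and (b) give

$$
N(\Pi(g_m))=\sum_jq_j\,g_{m,j}\,\partial_j\Pi(g_m)-\sum_{i,j}\partial_i\partial_j\Pi(g_m)\,\langle\nabla g_{m,i},\nabla g_{m,j}\rangle=k\,\Pi(g_m)+o_{L^2}(1).
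$$

The spectrum of $N$ consists of integers, so $\|X-J_kX\|_{L^2}\le\|(N-k)X\|_{L^2}$. Take $X=\Pi(g_m)$. ∎

## C Proof of Lemma 4

Write $G(\theta)=\theta-\nabla V(\theta)$ and $H=\nabla^2V$. By approximation in $L^1$ of the sum of the laws of $\theta$ and $G(\theta)$, we may assume that $\varphi$ is continuous.

**A cutoff.** Let $\chi=\chi_1(\operatorname{gap}(H))\,\chi_2(\|H\|_F)$. Here $\chi_1$ rises linearly from $0$ to $1$ on $[\kappa,2\kappa]$, and $\chi_2$ falls linearly from $1$ to $0$ on $[1/\kappa,2/\kappa]$. Both are constant elsewhere. Then

$$
\mathbb E(1-\chi)\le\mathbb P(\operatorname{gap}(H)<2\kappa)+\kappa^2B^2 . \tag{9}
$$

Put $\Lambda=\chi\cdot\big((I-H)^{-1}-I\big)$, with $\Lambda=0$ where $\chi=0$. Where $\chi>0$,

$$
\|(I-H)^{-1}\|\le\kappa^{-1},\qquad\|(I-H)^{-1}-I\|_F\le\kappa^{-1}\|H\|_F\le2\kappa^{-2}.
$$

As functions of $H$ in the Frobenius norm, $\chi$ and $\Lambda$ are therefore Lipschitz, with constants $2\kappa^{-1}$ and $5\kappa^{-3}$.

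For a vector field $X$, let $\nabla^*X=\theta\cdot X-\operatorname{div}X$. This is the Gaussian adjoint of the gradient, and it satisfies the standard bound $\mathbb E(\nabla^*X)^2\le\mathbb E\|X\|^2+\mathbb E\|\nabla X\|_F^2$. Define

$$
Z_i=-\chi\,\partial_iV+\partial_i\chi-\nabla^*(\Lambda e_i).
$$

Summing the bound for $\nabla^*$ over the columns of $\Lambda$ gives

$$
(\mathbb E\|Z\|^2)^{1/2}\le B+2B\kappa^{-1}+6B\kappa^{-3}\le9B\kappa^{-3}. \tag{10}
$$

**Integration by parts.** Let $\psi$ be smooth with bounded first and second derivatives, and put $Y=(\nabla\psi)\circ G$. The Jacobian of $Y$ is $(\nabla^2\psi\circ G)(I-H)$. Since $\chi(I-H)^{-1}=\chi I+\Lambda$,

$$
\chi\cdot(\Delta\psi)\circ G=\sum_i\nabla Y_i\cdot(\chi e_i+\Lambda e_i).
$$

The expectation of the right side is $\sum_i\mathbb E\,Y_i\big(\chi\theta_i-\partial_i\chi+\nabla^*(\Lambda e_i)\big)$. Subtract it from $\mathbb E[\chi\,G\cdot Y]$. The terms $\chi\,\theta\cdot Y$, whose size could depend on the dimension, cancel. We are left with

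$$
\mathbb E\big[\chi\cdot(N\psi)\circ G\big]=\mathbb E[Y\cdot Z]. \tag{11}
$$

**Smoothing.** Take $\psi=P_\tau\varphi$ with $\tau>0$. The integral formula for $P_\tau$ shows that $\psi$ is admissible and that

$$
\|\nabla\psi\|\le(e^{2\tau}-1)^{-1/2}\le(2\tau)^{-1/2}
$$

everywhere. Since $\partial_\tau P_\tau\varphi=-NP_\tau\varphi$, we may integrate (11) over $[\tau_0,s]$ and let $\tau_0\to0$. With (10), this gives

$$
\mathbb E\big[\chi\cdot(\varphi-P_s\varphi)\circ G\big]\le9B\kappa^{-3}\sqrt{2s}\le13B\kappa^{-3}\sqrt s . \tag{12}
$$

**Shifting.** In the formula for $P_s$, moving $\theta$ by $v$ amounts to moving $\xi$ by $v/\sqrt{e^{2s}-1}$. The Gaussian change of measure and Cauchy–Schwarz give

$$
P_s\varphi(\theta+v)\le e^{\|v\|^2/(4s)}\,\big(P_s\varphi(\theta)\big)^{1/2}.
$$

Use this with $v=-\nabla V(\theta)$ on the event $\|\nabla V\|\le1/\kappa$. By Markov's and Jensen's inequalities,

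$$
\mathbb E\,(P_s\varphi)\circ G\le\kappa^2B^2+e^{1/(4\kappa^2s)}(\mathbb E\varphi)^{1/2}. \tag{13}
$$

Adding (9), (12) and (13) proves the lemma. ∎

## D Proof of Theorem 4

Theorem 1 provides one limit model with the limiting replica laws. By Lemma 2, its objectives have finite $|\cdot|_3$ norm. For two replicas with correlation $\rho$,

$$
\mathbb E\,\Psi(z^1)\Psi(z^2)=\sum_k\rho^k\|J_k\Psi\|_{L^2}^2 .
$$

These norms therefore depend only on the replica laws, and $|\Psi_t|_3<\infty$ for the given model $(\Phi,q)$ as well.

By Theorem 2, there is a tame sequence $\tilde F_m\rightsquigarrow(\Phi,\Psi_0,\dots,\Psi_{T-1})$. Interleave it with $(f_m,\ell_0\circ f_m,\dots,\ell_{T-1}\circ f_m)$, and call the result $F_m$. This sequence is tame, and its replica laws converge. Each training step has the form $G_m=\mathrm{id}-\eta\nabla U_m$, where $U_m$ is a coordinate of $F_m$.

It suffices to prove that the trained outputs converge in law along the whole interleaved sequence. Theorem 3, applied to $\tilde F_m$, then identifies the limit.

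**Visible quantities.** Let $\xi_0=\theta,\xi_1,\xi_2,\dots$ be independent initializations. For a finitely supported unit vector $c$, put $\xi^c=\sum_ic_i\xi_i$. Call a sequence $X_m$ of functions of the $\xi_i$ *visible* if, for every $\varepsilon>0$, there are $c^1,\dots,c^K$ and a continuous $h$, all independent of $m$, such that

$$
\limsup_md\big(X_m,\ h(F_m(\xi^{c^1}),\dots,F_m(\xi^{c^K}))\big)\le\varepsilon .
$$

Visible sequences converge jointly in law, because the replica laws converge. Visibility is preserved by continuous functions and by approximation in $\limsup_m d$. It has two further properties.

- If $V_m(\theta)$ is visible, then so is $V_m(\xi^c)$. To see this, use fresh auxiliary variables in the approximation.
- If $X_m(\theta,\xi_1,\dots,\xi_k)$ is visible and bounded in $L^2$, then $\mathbb E[X_m\mid\theta]$ is visible. Indeed, the average of $K$ conditionally independent copies approximates it within $O(K^{-1/2})$ in $L^2$.

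**Step 1: Chaos components are visible.** Let $V_m(\theta)$ be visible and bounded in $L^2$. By the two properties, $P_sV_m$ is visible.

The spectrum of $P_1$ lies in $\{e^{-k}:k\ge0\}\cup\{0\}$, where each $e^{-k}$ is isolated. By the Weierstrass theorem, $J_k$ is an operator norm limit of polynomials in $P_1$, uniformly in the dimension. Since $P_1^j=P_j$, the sequence $J_kV_m$ is visible. The $L^2$ approximants obtained here are linear combinations of values of $V_m$ at replicas.

**Step 2: Polynomial gradient steps are visible.** Let $\mathcal P$ be the class of visible sequences of polynomials in $\theta$ with bounded degree and bounded $L^2$ norm. We first show that $\nabla^kV(\theta)[\xi_1,\dots,\xi_k]$ is visible for $V\in\mathcal P$.

By Step 1, we may assume that $V$ lies in the $q$-th chaos, with $q\ge k$. For a unit vector $c=(c_0,\dots,c_k)$, the Hermite addition formula reads

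$$
\mathrm{He}_q\Big(\sum_ic_ix_i\Big)=\sum_{|\alpha|=q}\binom q\alpha\prod_ic_i^{\alpha_i}\,\mathrm{He}_{\alpha_i}(x_i).
$$

The functions $\mathrm{He}_q(u\cdot\theta)$ with unit $u$ span the chaos. Hence $c\mapsto V(\xi^c)$ is the restriction to the sphere of a homogeneous polynomial of degree $q$. Its coefficient of $c_0^{q-k}c_1\cdots c_k$ is $\nabla^kV(\theta)[\xi_1,\dots,\xi_k]$. This coefficient is a fixed linear combination of finitely many values on the sphere, so it is visible and bounded in $L^2$.

For $V,W\in\mathcal P$ we have the identities

$$
\nabla^kV[\nabla W,\dots,\nabla W]=\mathbb E\Big[\nabla^kV[\xi_1,\dots,\xi_k]\prod_{i=1}^k\nabla W[\xi_i]\ \Big|\ \theta\Big],
$$

$$
\operatorname{tr}\big((\nabla^2W)^k\big)=\mathbb E\Big[\prod_{i=1}^k\nabla^2W[\xi_i,\xi_{i+1}]\ \Big|\ \theta\Big]\qquad(k\ge2,\ \xi_{k+1}:=\xi_1).
$$

The integrands are visible, and bounded in $L^2$ by hypercontractivity. Both left sides therefore belong to $\mathcal P$. By Taylor's formula, so does $V\circ(\mathrm{id}-\eta\nabla W)$.

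**Step 3: Non-resonance passes to the whole sequence.** Let $W_m=\sum_{k\le D}J_kU_m$, which belongs to $\mathcal P$. As $D\to\infty$, $|U_m-W_m|_2\to0$ uniformly in $m$. Put $H_m=\eta\nabla^2U_m$. By Step 2, $\operatorname{tr}H_m^k$ is visible for every $k\ge2$.

For $\kappa<1/4$, let $b:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1-\kappa,1+\kappa]$, and equal to $0$ outside $(1-2\kappa,1+2\kappa)$. Approximate $b(\lambda)/\lambda^2$ by polynomials on large intervals. Since $\|H_m\|_F$ is bounded in probability, $\operatorname{tr}b(H_m)$ is visible. The middle term in

$$
\mathbb P(\operatorname{gap}(H_m)\le\kappa)\le\mathbb E\min\big(1,\operatorname{tr}b(H_m)\big)\le\mathbb P(\operatorname{gap}(H_m)\le2\kappa)
$$

therefore converges.

Evaluate its limit along $\tilde F_m$, where $U_m\rightsquigarrow\Psi_t$ for the corresponding step $t$. By Lemma 3, the limit is at most $\mathbb P(\operatorname{gap}(\eta\tilde\nabla^2\Psi_t)\le2\kappa)$, which tends to zero with $\kappa$. Thus (6) and (7) hold along the whole sequence. By Lemma 3 again, $\eta$ is non-resonant for every subsequential limit.

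**Step 4: Trained outputs are visible.** Let $\overline{\mathcal P}$ be the closure of $\mathcal P$ under approximation in $\limsup_md$. Its members are visible, and it contains the coordinates of $F_m$.

Let $V\in\mathcal P$. Expand $V\circ G_m$ and $V\circ(\mathrm{id}-\eta\nabla W_m)$ around $\theta$. The finitely many tensors $\nabla^kV(\theta)$, and the vector $\nabla U_m$, have norms bounded in probability. Also, $\nabla U_m-\nabla W_m\to0$ in $L^2$ as $D\to\infty$, uniformly in $m$. By Step 2, $V\circ G_m\in\overline{\mathcal P}$.

By (7), composition with $G_m$ is continuous for $\limsup_md$. It therefore maps all of $\overline{\mathcal P}$ into $\overline{\mathcal P}$. Iterating over the steps shows that every coordinate of $F_m(\theta_t)$ is visible. The trained outputs thus converge jointly in law. ∎
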